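\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\vt}{\vartheta}

\title{\textbf{An Elementary Derivation of the Null Distribution of Tests for the Number of Components in Panel Normal Mixture Regressions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the theorem of Hao and Kasahara on the asymptotic null distribution of the penalized likelihood ratio and EM test statistics for $M_0$ against $M_0+1$ components in normal mixture panel regressions. A union bound first confines the estimator to a neighborhood of radius $n^{-1/4}\log n$. In a neighborhood this small, the quadratic approximation of the log-likelihood follows from Markov's inequality. The proof takes no derivative of the mixture log-likelihood, and it uses no empirical process theory and no external consistency theorem. The parameter space may be unbounded, and the eighth moments of the covariates are replaced by moments of any order above four. We make explicit three conditions that the original proof uses without listing, and we show that the theorem is false without them.
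\end{abstract}

\section{Introduction}

A finite mixture describes a population made up of a few unobserved types, and the number of types usually has to be inferred from the data. With normal components, the likelihood ratio test for that number meets three obstacles: (i) the Fisher information is singular when two components coincide, (ii) the likelihood is unbounded as a variance shrinks, and (iii) the ratio of a fitted density to the true one need not be square integrable.

For panel regressions, \citet{HK22}, hereafter HK, show that the penalized likelihood ratio test (PLRT) statistic for $M_0$ against $M_0+1$ components converges to the largest of $M_0$ squared projections of Gaussian vectors on a cone. This is their Proposition~7, and their Proposition~8 gives the same limit for the expectation-maximization (EM) test. Their proof follows \citet{KS12,KS15}. It imports consistency from \citet{CT09} and \citet{A14}, reparameterizes the model, and expands the log-likelihood to fourth order. It then identifies the terms through higher-order information identities and invokes the boundary theory of \citet{A99}. The current revision \citep{HK26} replaces the penalty by bounds on the variances and retains the fourth-order expansion.

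A second approach expands the density ratio and controls a class of normalized scores by empirical process methods \citep{DG99,G02,LS03,KS19}. Its recent versions \citep{LPRH26,T26} require a square-integrable density ratio near the truth, which the assumptions of HK do not provide. Already with one component, a change $\Delta$ in the slope gives a ratio with second moment $\E\exp\{\sum_t(X_t^\top\Delta)^2/\sigma^2\}$. For a covariate with polynomial tails, this is infinite at every $\Delta\neq0$. The general limit theorem of \citet{EHBA26} takes consistency and a quadratic expansion as hypotheses.

This paper proves the theorem by finding the rate of convergence, up to a logarithm, before expanding the likelihood. That order of argument brings three simplifications. First, one union bound yields both consistency and the rate, including for small variances and unbounded coefficients. Second, on the resulting neighborhood we only need to expand a single normal density. Its derivatives beyond the second are never computed, since it is enough that they integrate to zero. Third, the local parameter is a vector of moments of the mixing distribution. It lies exactly in the limiting cone, so no approximation of parameter sets is needed. The same two propositions then handle the null fit, the alternative fit, and the EM iterates for every $M_0\geq1$. Apart from calculus, we use only Markov's inequality, the law of large numbers, the central limit theorem, and basic facts about weak convergence.

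The individual devices are known. Applying Markov's inequality to the square root of a likelihood ratio over a finite cover is standard in the study of Hellinger rates \citep{WS95,Z09}. Bounds on the mixing distribution in terms of the density go back to \citet{C95} and \citet{N13}, and \citet{MH22} group fitted atoms by the nearest true atom. Moment coordinates appear in \citet{LC10}, and the maximization over a cone is that of \citet{C54}. Our treatment of the EM steps follows the ascent argument of \citet{CL09}. Our contribution is to combine these devices so that the crude rate replaces both the consistency theory and the uniform expansion theory.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:plr} and~\ref{sec:em} treat the PLRT and the EM test. Appendices~\ref{app:proofs} and~\ref{app:lemmas} contain the complete proof, and Appendix~\ref{app:examples} contains the counterexamples. Throughout, $|\cdot|$ is the Euclidean norm, $C$ is a constant that may change from line to line, and ``wpa1'' means with probability approaching one.

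\section{Panel normal mixture regression model}\label{sec:model}

The panel length $T\geq2$ is fixed. We observe i.i.d.\ copies $W_1,\dots,W_n$ of $W=(Y,U)$, where $Y\in\R^T$, $U=(U_t)_{t\leq T}$, and $U_t=(1,X_t^\top,Z_t^\top)^\top\in\R^{1+q+p}$. With $M$ components, the density of $Y$ given $U$ is
\[
f_M(w;\vt):=\sum_{j=1}^M\alpha_jf(w;\xi_j),\qquad
f(w;\xi_j):=\prod_{t=1}^T\frac1{\sigma_j}\phi\Big(\frac{y_t-\mu_j-x_t^\top\beta_j-z_t^\top\gamma}{\sigma_j}\Big).
\]
Here $\phi$ is the standard normal density, $\xi_j:=(\gamma,\theta_j)$, and $\theta_j:=(\mu_j,\sigma_j^2,\beta_j)$. The parameter $\vt$ collects the weights $\alpha_j$, the common coefficient $\gamma\in\Theta_\gamma\subset\R^p$, and the $\theta_j\in\Theta_\theta\subset\R\times(0,\infty)\times\R^q$. These sets need not be compact. The mixing distribution is $G(\vt):=\sum_j\alpha_j\delta_{\theta_j}$, and the log-likelihood is $L_n(\vt):=\sum_i\log f_M(W_i;\vt)$.

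We work under $H_0:M=M_0$. The true parameter $\vt^*$ has positive weights and $\mu_1^*<\dots<\mu_{M_0}^*$. Write $f_h^*:=f(\cdot\,;\xi_h^*)$, $f^*:=\sum_h\alpha_h^*f_h^*$, and $L_n^*:=L_n(\vt^*)$.

\section{Penalized likelihood ratio test of $H_0:M=M_0$ against $H_A:M=M_0+1$}\label{sec:plr}

Given reference variances $\hat\sigma_{0,j}^2$, the penalized log-likelihood is
\[
PL_n(\vt):=L_n(\vt)-a_n\sum_j\big\{\hat\sigma_{0,j}^2/\sigma_j^2-\log(\hat\sigma_{0,j}^2/\sigma_j^2)-1\big\}\leq L_n(\vt).
\]
The null estimator $\hat\vt_{M_0}$ maximizes $PL_n$ over $M_0$-component mixtures, using a common reference variance whose logarithm is $O_p(1)$. Its components are labeled by increasing intercept.\footnote{For $M_0=1$, taking the maximum likelihood estimate of the variance as the reference gives the ordinary maximum likelihood estimator. Everywhere, a maximizer may be replaced by a point that comes within $o_p(1)$ of the supremum.}

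Let $\hat D_l$ be the set of $\theta\in\Theta_\theta$ whose intercept is nearest to $\hat\mu_l$ among $\hat\mu_1,\dots,\hat\mu_{M_0}$. For a fixed $\epsilon>0$, let $\hat\Psi_h$ consist of the $(M_0+1)$-component parameters with all weights at least $\epsilon$, with $\theta_j\in\hat D_j$ for $j\leq h$, and with $\theta_j\in\hat D_{j-1}$ for $j>h$. Write $PL_n^h$ for the criterion in which a component assigned to $\hat D_l$ has reference variance $\hat\sigma_l^2$ from the null fit. The PLRT statistic is
\[
PLR_n(M_0):=\max_{1\leq h\leq M_0}2\Big\{\sup_{\vt\in\hat\Psi_h}PL_n^h(\vt)-L_n(\hat\vt_{M_0})\Big\}.
\]

For $\lambda\in\R^{q+2}$, let $v(\lambda):=(\lambda_a\lambda_b)_{a\leq b}$. The set $\Lambda_\lambda:=v(\R^{q+2})$ is a closed cone. Define the score $\bs:=(\bs_\eta,\bs_\lambda)$, with $\bs_\lambda:=(\bs_\lambda^1,\dots,\bs_\lambda^{M_0})$, by\footnote{Thus pure second derivatives have weight $1/2$ and mixed ones have weight $1$, as in the proof of Proposition~3 of HK; their Section~4 interchanges the two weights. The limit is unaffected by rescaling a block $\bs_\lambda^h$ by a positive constant or by changing the basis of $\bs_\eta$.}
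\[
\bs_\eta:=\frac1{f^*}\Big((f_h^*-f_{M_0}^*)_{h<M_0},\ \sum_h\alpha_h^*\nabla_\gamma f_h^*,\ (\nabla_\theta f_h^*)_{h\leq M_0}\Big),\qquad
v(\lambda)^\top\bs_\lambda^h:=\frac{\lambda^\top(\nabla_{\theta\theta^\top}f_h^*)\lambda}{2f^*}.
\]
Partition $\I:=\E[\bs\bs^\top]$ accordingly. Let
\[
(\bS^1_{\lambda,\eta},\dots,\bS^{M_0}_{\lambda,\eta})\sim N\big(0,\ \I_{\lambda\lambda}-\I_{\lambda\eta}\I_{\eta\eta}^{-1}\I_{\eta\lambda}\big),
\]
and let $\I^h_{\lambda,\eta}$ be the covariance matrix of $\bS^h_{\lambda,\eta}$. Let $\hat\bt^h_\lambda$ be a projection of $(\I^h_{\lambda,\eta})^{-1}\bS^h_{\lambda,\eta}$ on $\Lambda_\lambda$ in the metric $\I^h_{\lambda,\eta}$. Completing the square and using optimality along the ray through $\hat\bt^h_\lambda$ gives
\begin{equation}\label{eq:proj}
(\hat\bt^h_\lambda)^\top\I^h_{\lambda,\eta}\hat\bt^h_\lambda=\max_{\bt\in\Lambda_\lambda}\big\{2\bt^\top\bS^h_{\lambda,\eta}-\bt^\top\I^h_{\lambda,\eta}\bt\big\}.
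\end{equation}

\begin{assumption}\label{as:1}
(a) $\E|U|^\kappa<\infty$ for some $\kappa>4$, and $\sum_t\E[U_tU_t^\top]$ is non-singular. (b) $\I$ is non-singular. (c) $0<a_n=O(1)$.
\end{assumption}

\begin{assumption}\label{as:2}
(a) $\gamma^*$ and the $\theta_h^*$ are interior points, and $\alpha_h^*>2\epsilon$ for all $h$. (b) If $M\leq M_0+1$, $\vt$ lies in the closure of the parameter space and has positive variances, and $f_M(W;\vt)=f^*(W)$ a.s., then $\gamma=\gamma^*$ and $G(\vt)=G(\vt^*)$. (c) $\log(1/a_n)=o(n)$.
\end{assumption}

Assumption~\ref{as:1} follows from Assumptions~1--3 of HK, where $\kappa=8$. Assumption~\ref{as:2} records what their proof uses in addition. Part (a) lets every true component be moved and split within the parameter set. Part (b) is their assertion that the larger model reproduces the truth only by duplicating a component or by adding one of zero weight. Part (c) is weaker than the penalty condition C3 that they cite for consistency, which forces $a_n\geq n^{-3/2}$ for large $n$. Appendix~\ref{app:examples} shows that none of the three parts can be omitted.

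We now define the local parameter. Given $\vt$ with $M\in\{M_0,M_0+1\}$, assign each $\theta_j$ to a nearest true value $\theta^*_{h(j)}$. Let $\pi_h:=\sum_{h(j)=h}\alpha_j$ and $\nu_h:=\pi_h^{-1}\sum_{h(j)=h}\alpha_j\theta_j$ be the mass and the mean of group $h$. Define $\bt(\vt):=(\bt_\eta,\bt_\lambda^1,\dots,\bt_\lambda^{M_0})$ by
\begin{equation}\label{eq:t}
\bt_\eta:=\big((\pi_h-\alpha_h^*)_{h<M_0},\ \gamma-\gamma^*,\ (\pi_h(\nu_h-\theta_h^*))_{h\leq M_0}\big),\qquad
\bt_\lambda^h:=\sum_{h(j)=h}\alpha_jv(\theta_j-\nu_h).
\end{equation}
We measure the distance to the truth by
\[
d(\vt):=\max\Big\{|\bt(\vt)|^{1/2},\ \max_j|\xi_j-\xi^*_{h(j)}|\Big\},
\]
with $d(\vt):=\infty$ if some $\pi_h$ is zero.

Call a random sequence $\vt_n$ \emph{competitive} if $PL_n(\vt_n)\geq L_n^*-O_p(1)$ for some reference variances whose logarithms are $O_p(1)$. Call it \emph{balanced} if $1/\min_j\alpha_j=O_p(1)$.

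\begin{proposition}\label{prop:rate}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\vt_n$ be competitive. Then (a) $\gamma_n\to\gamma^*$ and $G(\vt_n)\to G(\vt^*)$ weakly, in probability; and (b) if $\vt_n$ is also balanced, $d(\vt_n)=O_p\big((n^{-1}\log n)^{1/4}\big)$.
\end{proposition}

It therefore suffices to expand the likelihood within distance $\delta_n:=n^{-1/4}\log n$. At this distance, centered terms of order three are negligible because $\sqrt n\,\delta_n^3\to0$, and terms of order five are negligible because $n\delta_n^5\to0$. Let $\bS_n:=n^{-1/2}\sum_i\bs(W_i)$ and $Q_n(\bt):=2\bt^\top\bS_n-\bt^\top\I\bt$.

\begin{proposition}\label{prop:quad}
Let Assumption~\ref{as:1} hold. Uniformly over $\{\vt:d(\vt)\leq\delta_n\}$, we have $\max_i|f_M(W_i;\vt)/f^*(W_i)-1|=o_p(1)$ and
\[
2\{L_n(\vt)-L_n^*\}=Q_n\big(\sqrt n\,\bt(\vt)\big)+o_p\big(1+n|\bt(\vt)|^2\big).
\]
\end{proposition}

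Maximizing $Q_n$ gives the main theorem.

\begin{proposition}[HK, Proposition~7]\label{prop:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with any $M_0\geq1$. Then
\[
PLR_n(M_0)\overset{d}{\to}\max_{1\leq h\leq M_0}(\hat\bt^h_\lambda)^\top\I^h_{\lambda,\eta}\hat\bt^h_\lambda .
\]
\end{proposition}

The upper bound in the proof does not use the sets $\hat D_l$. The limit is thus the same if the supremum is taken over all $(M_0+1)$-component mixtures with weights at least $\epsilon$.

\section{EM test of $H_0:M=M_0$ against $H_A:M=M_0+1$}\label{sec:em}

Let $\mathcal T\subset(0,1/2]$ be a finite set containing $1/2$, and let $p(\tau):=\log(2\min\{\tau,1-\tau\})$. Fix $h$ and $\tau_0\in\mathcal T$, and write $\tau:=\alpha_h/(\alpha_h+\alpha_{h+1})$. The initial value $\vt^{(1)}$ maximizes $PL_n^h$ over $\hat\Psi_h$ subject to $\tau=\tau_0$. As in HK, this set is to contain the true density, so we take $0\leq\epsilon<\tau_0\alpha_h^*$ for all $h$ and $\tau_0$. In particular, $\epsilon=0$ is allowed here.

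An EM step starts from the average posterior probabilities at the current parameter,
\[
\bar w_j:=\frac1n\sum_i\frac{\alpha_jf(W_i;\xi_j)}{f_{M_0+1}(W_i;\vt)}.
\]
Each component $j\notin\{h,h+1\}$ receives the new weight $\bar w_j$. Components $h$ and $h+1$ share $\bar w_h+\bar w_{h+1}$ in the proportions $\tau$ and $1-\tau$, where $\tau$ maximizes
\begin{equation}\label{eq:tau}
n\bar w_h\log\tau+n\bar w_{h+1}\log(1-\tau)+p(\tau).
\end{equation}
The other parameters are updated by any rule under which the step does not decrease $PL_n^h+p(\tau)$. The iterates may leave $\hat\Psi_h$. For a fixed $K$, the test statistic is
\[
EM_n(M_0):=\max_{h,\tau_0}2\big\{PL_n^h(\vt^{(K)})+p(\tau^{(K)})-L_n(\hat\vt_{M_0})\big\}.
\]

\begin{proposition}[HK, Proposition~8]\label{prop:em}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For every fixed $K$, $EM_n(M_0)$ has the limiting distribution given in Proposition~\ref{prop:main}.
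\end{proposition}

\section{Conclusion}

The null distributions of the PLRT and the EM test follow from a union bound and an expansion of one normal density. The union bound loses a logarithm in the rate, and the loss is harmless because every remainder in the expansion is smaller than needed by a power of $n$. The same margin accommodates covariates with only slightly more than four moments.

\appendix

\section{Proofs of the propositions}\label{app:proofs}

For $w=(y,u)$, let $B:=|u|\geq1$ and $F:=f^*(w)^{-1/4}$, and write $B_i,F_i$ for their values at $W_i$. Let $\mathbb P_n$ be the empirical distribution of the covariates. Define the Hellinger distance $H_n(\vt)$ by
\[
H_n^2(\vt):=\iint\Big(\sqrt{f_M(y,u;\vt)}-\sqrt{f^*(y,u)}\Big)^2dy\,d\mathbb P_n(u).
\]
The three lemmas used below are proved in Appendix~\ref{app:lemmas}, independently of the propositions.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
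Let $\underline\sigma$ be the smallest standard deviation in $\vt_n$. We have $L_n(\vt_n)\leq nT\log(1/\underline\sigma)\leq nT/\underline\sigma$, and $-L_n^*\leq4\sum_iF_i=O_p(n)$ by Lemma~\ref{lem:taylor}(a). Since $x-\log x\geq x/2$, the penalty term is at most $a_n-a_n\min_j\hat\sigma_{0,j}^2/(2\underline\sigma^2)$. Competitiveness thus gives $a_n\underline\sigma^{-2}\leq O_p(n)(1+\underline\sigma^{-1})$, so that $\underline\sigma^{-1}=O_p(n/a_n)$.

Lemma~\ref{lem:union} with $N=n^2/a_n$ now yields $nH_n^2(\vt_n)=O_p(\log N)=o_p(n)$, and Lemma~\ref{lem:inverse}(a) gives part (a). If $\vt_n$ is balanced, Lemma~\ref{lem:inverse}(b) gives $d(\vt_n)=o_p(1)$, so $\underline\sigma\geq1/n$ wpa1. Lemma~\ref{lem:union} with $N=n$ then yields $nH_n^2(\vt_n)=O_p(\log n)$, and Lemma~\ref{lem:inverse}(b) gives part (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
We may take $\kappa\leq5$. Since $\E\sum_i(\delta_nB_i)^\kappa\to0$, we have $\Delta_n:=\sum_i(\delta_nB_i)^5=o_p(1)$. In particular, wpa1 the covariates satisfy $\max_i\delta_nB_i\leq c$, with $c$ as in Lemma~\ref{lem:taylor}. Given such covariates, that lemma shows that each of
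\[
\sum_i(\delta_nB_i)^5F_i,\qquad\sum_i(\delta_nB_i)^6(F_i^2+F_i^3),\qquad\Big|\sum_i\bg_{\delta_n}(W_i)\Big|^2
\]
has conditional expectation at most $C\Delta_n$. For the last one, we use that the summands are independent and centered. All three quantities are therefore $o_p(1)$, and none depends on $\vt$.

Put $\rho_i:=f_M(W_i;\vt)/f^*(W_i)-1$ and $r_i:=\rho_i-\bt^\top\bs(W_i)$, where $\bt=\bt(\vt)$. Lemma~\ref{lem:taylor}(b) gives $|r_i|\leq C(\delta_nB_i)^3F_i$ and $|\rho_i|\leq C(\delta_nB_i)^2F_i$. Together with \eqref{eq:expand}, these bounds show that
\[
\sum_ir_i=o_p(1),\qquad\sum_ir_i^2=o_p(1),\qquad\sum_i|\rho_i|^3=o_p(1),
\]
uniformly in $\vt$. Hence $\max_i|\rho_i|=o_p(1)$ and $2\sum_i\log(1+\rho_i)=2\sum_i\rho_i-\sum_i\rho_i^2+o_p(1)$. Here $\sum_i\rho_i=\sqrt n\,\bt^\top\bS_n+o_p(1)$. The law of large numbers for $\bs\bs^\top$ and the Cauchy--Schwarz inequality give $\sum_i\rho_i^2=n\,\bt^\top\I\bt+o_p(1+n|\bt|^2)$.
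\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\Lambda_0:=\{\bt:\bt_\lambda^l=0\text{ for all }l\}$. For $h\geq1$, let $\Lambda_h:=\{\bt:\bt_\lambda^h\in\Lambda_\lambda,\ \bt_\lambda^l=0\text{ for }l\neq h\}$. Put $\omega_h:=\max_{\Lambda_h}Q_n\geq0$, and note that $\bS_n\overset{d}{\to}N(0,\I)$.

\emph{Upper bound.} In \eqref{eq:t}, a group with one member has $\bt_\lambda^h=0$, and a group $\{j,k\}$ has $\bt_\lambda^h=\alpha_j\alpha_k\pi_h^{-1}v(\theta_j-\theta_k)$. So if $d(\vt)<\infty$, then $\bt(\vt)$ lies in $\Lambda_0$ when $M=M_0$, and in some $\Lambda_h$ when $M=M_0+1$. For a competitive and balanced sequence, Propositions~\ref{prop:rate} and~\ref{prop:quad} give $Q_n(\sqrt n\,\bt)+o_p(1+n|\bt|^2)\geq-O_p(1)$. As $\I$ is positive definite, $\sqrt n\,\bt=O_p(1)$. Therefore
\begin{equation}\label{eq:upper}
2\{L_n(\vt_n)-L_n^*\}\leq o_p(1)+\begin{cases}\omega_0&\text{if }M=M_0,\\ \max_{h\geq1}\omega_h&\text{if }M=M_0+1.\end{cases}
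\end{equation}

\emph{Attainment.} Fix $h\geq0$, and let $\tilde\bt=O_p(1)$ maximize $Q_n$ on $\Lambda_h$. Solve $\bt_\eta=\tilde\bt_\eta/\sqrt n$ for $(\pi,\gamma,\nu)$, and put mass $\pi_l$ at each $\nu_l$. If $h\geq1$, write $\tilde\bt_\lambda^h/\sqrt n=\pi_hv(\lambda)$ and replace the $h$-th atom by two atoms at $\nu_h\pm\lambda$, each of mass $\pi_h/2$. The result $\tilde\vt^h$ satisfies $d(\tilde\vt^h)=O_p(n^{-1/4})$, and wpa1 it is a valid parameter with $\sqrt n\,\bt(\tilde\vt^h)=\tilde\bt$. By Proposition~\ref{prop:quad},
\begin{equation}\label{eq:lower}
2\{L_n(\tilde\vt^h)-L_n^*\}=\omega_h+o_p(1).
\end{equation}

\emph{The null fit.} Comparison with $\vt^*$ shows that $\hat\vt_{M_0}$ is competitive. It has only $M_0$ atoms, so Proposition~\ref{prop:rate}(a) makes it consistent and balanced. Its penalty therefore differs from that of $\tilde\vt^0$ by $o_p(1)$. Since $PL_n(\hat\vt_{M_0})\geq PL_n(\tilde\vt^0)$, \eqref{eq:upper} and \eqref{eq:lower} give $2\{L_n(\hat\vt_{M_0})-L_n^*\}=\omega_0+o_p(1)$.

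\emph{The alternative fit.} Let $h\geq1$. By consistency of the null fit and Assumption~\ref{as:2}(a), $\tilde\vt^h\in\hat\Psi_h$ wpa1, and its penalty is $o_p(1)$. A maximizer of $PL_n^h$ on $\hat\Psi_h$ is thus competitive, and it is balanced because its weights are at least $\epsilon$. As $PL_n^h\leq L_n$, \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}\label{eq:rep}
PLR_n(M_0)=\max_{h\geq1}(\omega_h-\omega_0)+o_p(1).
\end{equation}

Finally, maximize $Q_n$ over the unrestricted block $\bt_\eta$. This shows that $\omega_h-\omega_0$ is the right side of \eqref{eq:proj}, with $\bS^h_{\lambda,\eta}$ replaced by the $h$-th block of $\bS_{n,\lambda}-\I_{\lambda\eta}\I_{\eta\eta}^{-1}\bS_{n,\eta}$. That expression is a finite convex function of $\bS_n$, hence continuous. The continuous mapping theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:em}]
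The initial set contains wpa1 the true parameter with component $h$ duplicated in proportions $\tau_0$ and $1-\tau_0$. So $\vt^{(1)}$ is competitive. By ascent and $p\leq0$, every iterate is competitive. We show by induction that every iterate is also balanced.

By Proposition~\ref{prop:rate}(a), the total weight of the components of $\vt^{(1)}$ assigned to $\hat D_l$ tends to $\alpha_l^*$. Since $\tau=\tau_0$, $\vt^{(1)}$ is balanced. If $\vt^{(k)}$ is balanced, then $d(\vt^{(k)})\leq\delta_n$ wpa1. Proposition~\ref{prop:quad} and Lemma~\ref{lem:taylor}(a) then give
\[
\frac{\bar w_j}{\alpha_j}=\frac{1+o_p(1)}n\sum_i\Big\{\frac{f^*_{h(j)}(W_i)}{f^*(W_i)}+O(\delta_nB_iF_i)\Big\}=1+o_p(1).
\]
The criterion \eqref{eq:tau} is a sum of two unimodal functions, so its maximizer lies between their modes $\bar w_h/(\bar w_h+\bar w_{h+1})$ and $1/2$. Every new weight is therefore at least $\min_j\bar w_j$, and $\vt^{(k+1)}$ is balanced.

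Thus \eqref{eq:upper} applies to each $\vt^{(K)}$. Conversely, $\tilde\vt^h$ lies wpa1 in the initial set for $\tau_0=1/2$, and $p(1/2)=0$. Ascent and \eqref{eq:lower} give the matching lower bound. Hence \eqref{eq:rep} also holds for $EM_n(M_0)$.
\end{proof}

\section{Auxiliary lemmas and their proofs}\label{app:lemmas}

The first lemma expands the density. For $\delta\in(0,1]$, let $\bg_\delta$ list the entries of $\delta^{\max\{k,3\}}\nabla_\xi^kf_h^*/f^*$ for $1\leq k\leq4$ and $h\leq M_0$.

\begin{lemma}\label{lem:taylor}
There are constants $c\in(0,1]$ and $C$ with the following properties.

(a) $\E[F^3\mid U]\leq C$. If $|\xi-\xi_h^*|\leq c/B$ for some $h$, then $|\nabla_\xi^kf(w;\xi)|\leq CB^kFf^*(w)$ for $0\leq k\leq5$.

(b) The vectors $\bs$ and $\bg_\delta$ have mean zero given $U$, and $|\bs|\leq CB^2F$. If $\delta B\leq c$, then $|\bg_\delta|\leq C(\delta B)^3F$. If $d(\vt)\leq\delta$, there is a vector $\zeta$, free of $w$ and with $|\zeta|\leq C$, such that
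\begin{equation}\label{eq:expand}
\big|f_M(w;\vt)/f^*(w)-1-\bt(\vt)^\top\bs(w)-\zeta^\top\bg_\delta(w)\big|\leq C(\delta B)^5F\quad\text{whenever }\delta B\leq c.
\end{equation}
\end{lemma}

\begin{proof}
(a) First, $\E[F^3\mid U]=\int(f^*)^{1/4}dy\leq\sum_h\int(f_h^*)^{1/4}dy$, which is a constant. Next, let $e\in\R^T$ be the residual under $\xi_h^*$. Moving to $\xi$ shifts each mean by at most $c$ and, for small $c$, keeps $\sigma^2/\sigma_h^{*2}$ in $[7/8,8/7]$. Each differentiation contributes a factor of order at most $B(1+|e|)^2$. Hence
\[
|\nabla_\xi^kf|\leq CB^k(1+|e|)^{2k}\exp\Big\{-\frac78\cdot\frac{(|e|-c\sqrt T)_+^2}{2\sigma_h^{*2}}\Big\}\leq CB^k(f_h^*)^{3/4}\leq CB^kFf^*.
\]

(b) The bounds on $\bs$ and $\bg_\delta$ follow from (a). Part (a) also justifies differentiating $\int f\,dy=1$ under the integral, which gives the zero means.

Replace each $f(w;\xi_j)$ by its Taylor polynomial of degree four at $\xi^*_{h(j)}$. By (a), the error is at most $C(\delta B)^5Ff^*$. Sum with the weights $\alpha_j$, and use
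\[
\sum_{h(j)=h}\alpha_jv(\theta_j-\theta_h^*)=\bt_\lambda^h+\pi_hv(\nu_h-\theta_h^*).
\]
The result is $f^*(1+\bt^\top\bs)$ plus a linear combination of entries of the $\nabla_\xi^kf_h^*$. For $k=1$, the coefficients are entries of $(\pi_h-\alpha_h^*)(\gamma-\gamma^*)$. For $k=2$, they come from $\pi_hv(\nu_h-\theta_h^*)$ or from quadratic monomials containing an entry of $\gamma-\gamma^*$. Each of these is $O(|\bt|\delta)=O(\delta^3)$. For $k=3,4$, the coefficients are $O(\delta^k)$. This proves \eqref{eq:expand}.
\end{proof}

The second lemma is the union bound.

\begin{lemma}\label{lem:union}
Let $N=N_n\geq n$ be non-random, and let $\E|U|^2<\infty$. Then wpa1,
\[
L_n(\vt)-L_n^*\leq C\log N-nH_n^2(\vt)\quad\text{for all $\vt$ with }\min_j\sigma_j\geq1/N.
\]
\end{lemma}

\begin{proof}
Since $\E|Y|^2<\infty$, wpa1 all outcomes lie in $\mathcal Y:=[-N,N]^T$. We condition on the covariates, partition the parameters into $N^C$ classes, and apply Markov's inequality to each class.

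Let $J:=\lceil N^{2T+4}\rceil$, and cut $\R$ into half-open intervals at the points $l/J$ with $|l|\leq J^2$. Put two parameters in the same class if each weight, each standard deviation, and each of the $MnT$ fitted means falls in the same interval under both. These quantities are linear in $(\alpha,\sigma,\mu,\beta,\gamma)$. The classes are therefore cut out by $k\leq CnJ^2$ half-spaces in a space of fixed dimension $D$. A new half-space splits a piece only if its boundary meets that piece, so the maximal number of pieces satisfies $r(k,D)\leq r(k-1,D)+r(k-1,D-1)$. By induction there are at most $(k+1)^D\leq N^C$ classes.

For $\sigma\geq1/N$, the function $\sigma^{-1}\phi((y-m)/\sigma)$ is at most $1/\max\{\sigma,|y-m|\}\leq N$, and it is $N^2$-Lipschitz in each of $m$ and $\sigma$. For $|y|\leq N$, it thus varies by at most $2N^2/J$ within a class: use the first bound if $m$ or $\sigma$ lies in an unbounded interval, and the Lipschitz bound otherwise. Consequently, for large $n$, for $y\in\mathcal Y$, and at every observed covariate value, $f_M$ varies within a class by at most $CN^{T+1}/J\leq(2N)^{-T}N^{-2}$.

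For a class $A$, let $\bar f_A(w):=1\{y\in\mathcal Y\}\sup_{\vt\in A}f_M(w;\vt)$ and $R_A:=\prod_i\{\bar f_A(W_i)/f^*(W_i)\}^{1/2}$. For each $\vt\in A$ and each observed covariate value, the Cauchy--Schwarz inequality on $\mathcal Y$ gives
\[
\int\sqrt{\bar f_Af^*}\,dy\leq\int\sqrt{f_Mf^*}\,dy+\frac1N=1-\frac12\int\big(\sqrt{f_M}-\sqrt{f^*}\big)^2dy+\frac1N.
\]
The conditional mean of $R_A$ is therefore at most $\exp\{1-nH_n^2(\vt)/2\}$ for every $\vt\in A$. With probability at least $1-1/N$, no $R_A$ exceeds $N^{C+1}$ times its conditional mean. The claim follows because $L_n(\vt)-L_n^*\leq2\log R_A$ when all outcomes lie in $\mathcal Y$.
\end{proof}

The third lemma passes from the density to the parameters.

\begin{lemma}\label{lem:inverse}
Let Assumptions~\ref{as:1} and~\ref{as:2}(b) hold, and let $H_n(\vt_n)=o_p(1)$. Then (a) $\gamma_n\to\gamma^*$ and $G(\vt_n)\to G(\vt^*)$ weakly, in probability; and (b) if $\vt_n$ is balanced, $d(\vt_n)^2=O_p(H_n(\vt_n))$.
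\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
\iint|f_M(\cdot\,;\vt_n)-f^*|\,dy\,d\mathbb P_n\leq2H_n(\vt_n).
\end{equation}

(a) We argue along subsequences. We may then fix a realization on which $H_n(\vt_n)\to0$ and $\mathbb P_n$ converges weakly to the law of $U$, and assume that the weights converge. By \eqref{eq:L1}, the joint laws $f_M(\cdot\,;\vt_n)\,dy\,d\mathbb P_n$ converge weakly to the law of $W$.

Consider a component with positive limiting weight. Its joint laws are tight. They are given by $U\sim\mathbb P_n$ and $Y_t=U_t^\top b_n+\sigma_ne_t$, where $b_n:=(\mu_n,\beta_n,\gamma_n)$ and $e$ is an independent standard normal vector. Suppose that $(b_n,\sigma_n)$ is unbounded. Dividing by its norm and passing to a limit gives a unit vector $(b,\sigma)$ such that $U_t^\top b+\sigma e_t=0$ a.s.\ for all $t$, under the true law of $U$. This contradicts Assumption~\ref{as:1}(a).

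So all such components converge along a further subsequence, and the mixture of their limits is the law of $W$. No limiting variance is zero, because $Y$ has a density given $U$. Assumption~\ref{as:2}(b) identifies the limit.

(b) By (a) and balance, each $\theta_j$ approaches a true value and each $\pi_h$ tends to $\alpha_h^*$. Thus $d:=d(\vt_n)=o_p(1)$. With $\bt=\bt(\vt_n)$, definition \eqref{eq:t} shows that $|\gamma-\gamma^*|$, $\pi_h|\nu_h-\theta_h^*|$, and $\alpha_j|\theta_j-\nu_{h(j)}|^2$ are all at most $C|\bt|$. By balance, $d^2=O_p(|\bt|)$.

Choose a ball $\mathcal K$ so large that $\E[\bs\bs^\top1\{W\in\mathcal K\}]$ is non-singular. On $\mathcal K$, the functions $B$, $F$, and $\bs$ are bounded, so Lemma~\ref{lem:taylor}(b) gives $|f_M-f^*-f^*\bs^\top\bt|\leq Cd^3f^*$ wpa1. Multiply by $\bs$, integrate, and use \eqref{eq:L1}:
\[
\Big|\Big(\iint_{\mathcal K}\bs\bs^\top f^*\,dy\,d\mathbb P_n\Big)\bt\Big|\leq CH_n(\vt_n)+Cd^3=CH_n(\vt_n)+o_p(|\bt|).
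\]
The matrix converges to $\E[\bs\bs^\top1\{W\in\mathcal K\}]$ by the law of large numbers. Hence $|\bt|=O_p(H_n(\vt_n))$, and (b) follows.
\end{proof}

\section{Counterexamples without Assumption~\ref{as:2}}\label{app:examples}

This appendix is not part of the proof. Each example has unrestricted parameter spaces, satisfies Assumptions~1--3 of HK, and violates one part of Assumption~\ref{as:2}.

\paragraph{Part (a).} Take no covariates, $M_0=2$, $\alpha^*=(1/2,1/2)$, and $\epsilon=0.3$. Three weights of at least $0.3$ cannot form two groups with masses near $1/2$. Proposition~\ref{prop:rate}(a), whose proof does not involve $\epsilon$, shows that no sequence in $\bigcup_h\hat\Psi_h$ is competitive. So $PLR_n(2)$ is not bounded in probability.

\paragraph{Part (b).} Mixtures of regressions can be unidentified when the covariates take few values \citep{H00}.\footnote{Assumption~\ref{as:2}(b) holds if the true variances are distinct, as they are when $M_0=1$. It also holds if some $U_t$ is not confined to finitely many proper linear subspaces, as when there are no covariates. Indeed, a finite normal mixture determines its components and weights \citep{YS68}. Given $U$, each fitted component of positive weight therefore shares its variance and means with some true component, and either condition forces it to equal a true component.} Let $T=2$ and $p=0$, let $X_1=X_2$ be uniform on $\{-1,0,1\}$, let all variances be one, and let $\epsilon<1/8$. The true regression lines are
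\[
-1-x,\quad2x,\quad1-x\qquad\text{with weights }\tfrac14,\tfrac12,\tfrac14.
\]
Inspecting the three values of $x$ shows that no other three-component mixture has this density. However, the four lines $-1+x$, $2x$, $-2x$, $1+x$ with equal weights do have it, and this parameter lies in $\hat\Psi_2$ wpa1.

For fixed $x$, the derivatives of $f_h^*$ in $(\mu,\sigma^2)$ of orders $0$, $1$, $2$ equal $f_h^*$ times polynomials in $A_1:=\sum_te_t$ and $A_2:=\sum_te_t^2$, where $e$ is the residual. Their leading terms are proportional to $1,A_1,A_2,A_1^2,A_1A_2,A_2^2$. As $(A_1,A_2)$ fills an open set and the three means are distinct, these eighteen functions of $y$ are linearly independent. Since $\partial_\beta=x\partial_\mu$ and $x$ takes three values, $\I$ is non-singular.

Let $g$ be the score for the variance of the line $-2x$ in the four-line mixture. The coefficient of $\partial_{\sigma^2}f_1^*$ in $f^*g$ is nonzero only at $x=1$. In any linear combination of the entries of $f^*\bs$, that coefficient does not depend on $x$. So $(\bs,g)$ has a non-singular covariance matrix. The analysis of the null fit and \eqref{eq:lower} remain valid. Varying this one variance in the four-line mixture gives a further lower bound, so that
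\[
PLR_n(3)\geq\max\Big\{\max_{h\geq1}\omega_h,\ \frac{\{\sum_ig(W_i)\}^2}{n\,\E g^2}\Big\}-\omega_0+o_p(1).
\]
The limit of the right side is at least the limit in Proposition~\ref{prop:main}, and exceeds it with positive probability. The conclusion of that proposition therefore fails.

\paragraph{Part (c).} Let $M_0=1$, $T=2$, and $p=0$, and let $X_1,X_2$ be independent standard normal variables. The scores correspond to differential operators in the two means, with $\partial_{\sigma^2}=(\partial_1^2+\partial_2^2)/2$. Comparing coefficients order by order, and using the coefficient of $\partial_1\partial_2$ in order two, shows that $\I$ is non-singular.

Take $a_n=e^{-n}$. Give weight $1/2$ to the true component, and weight $1/2$ to the line through the two observations of the first unit, with variance $a_n$. The penalty is $O_p(1)$, and the second component has density $1/(2\pi a_n)$ at that unit. Hence $PLR_n(1)\geq2n(1-\log2)-O_p(1)\to\infty$. \citet{TT06} study exponentially small scales for constrained maximum likelihood estimators.

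\end{document}
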